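\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}

\title{Worst-case and smoothed iteration bounds\\ for monotonic optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{polyblock outer-approximation algorithm (POA)} maximises an increasing function under monotone constraints.
Rashwan recently proved, without continuity assumptions, that a $\delta$-relaxed form of POA stops within $(n^D-1)/(n-1)$ iterations in dimension $n$, where $D$ is roughly the $\ell_1$-diameter of the domain divided by $\delta$.
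We improve this theorem in two ways.
For the unchanged algorithm, we find the best base of the exponential up to an additive constant: $n$ can be replaced by $n-1$, but not by $n-4$.
We then lower the algorithm's refinement threshold from $\delta$ to $\theta\delta$, for any fixed $\theta<1$.
On the unit cube this gives at most $(C/\delta)^{n-1}$ iterations, with $C$ depending only on $\theta$.
If a random affine function of size $\sigma$ is added to the constraint, the expected number is at most $(C/\sqrt{\sigma\delta})^{n-1}$.
Perturbation thus halves the exponent of $1/\delta$ for every increasing objective, continuous or not.
Up to the value of $C$, the smaller of these two bounds is optimal among black-box algorithms, in every dimension and for all small $\delta$ and $\sigma$.
\end{abstract}

\section{Introduction}
In a \emph{monotonic} optimisation problem, the objective and the constraints respect the componentwise order of $\R^n$.
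One infeasible point then rules out an entire orthant, so global optimality can be certified without convexity or derivatives.
This paper asks how many such deductions the standard solution method makes, and how many are needed.

\paragraph{Monotonic optimisation}
Tuy \cite{tuy2000} introduced the \emph{polyblock outer-approximation algorithm} (POA), which encloses the feasible set in a union of boxes and cuts an orthant from it at each step.
The basic method may run forever.
Finite variants are known for discrete problems \cite{tuy2006} and, under continuity assumptions, for robust formulations \cite{tuy2005}.
Rashwan \cite{rashwan} removed the continuity assumptions by eroding the constraint set by a margin $\delta$, and the resulting solver is used in \cite{learned}.
To limit the growth of the enclosure, this algorithm splits a box only when its vertex lies more than $\delta$ inside the orthant being cut.
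On a domain $[a,b]\subset\R^n$, it stops within
\begin{equation}\label{eq:old}
\frac{n^D-1}{n-1}\quad\text{iterations, where}\quad D:=\lfloor\delta^{-1}\|b-a\|_1\rfloor+1
\end{equation}
\cite[Theorem 2]{rashwan}.
The same paper obtains a bound of order $\delta^{-n}$ for the variant that splits every box meeting the orthant.
It reports that both bounds far exceed observed iteration counts, and asks for tighter ones under structural assumptions.

\paragraph{Complexity and smoothed analysis}
Covering a grid by chains leads to bounds of order $\delta^{-(n-1)}$ for monotone problems, as in the construction of approximate Pareto sets \cite{py}.
Smaller exponents are associated with regularity.
The cost of Lipschitz branch-and-bound is governed by packing numbers of near-optimal sets \cite{perevozchikov,bcg}, and quadratic growth at the optimum halves the exponent; see also the cluster problem of \cite{dukearfott}.
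Quadratic growth holds for almost every linear objective on a compact convex set \cite{bdl}, but an almost-everywhere statement does not bound an expected running time.
Smoothed analysis \cite{st} seeks such bounds for arbitrary inputs under small random perturbations.
The closest model to ours is that of Beier and V\"ocking \cite{bv}, who study binary problems with an arbitrary objective and random linear constraints.
We know of no earlier smoothed analysis of POA.

\paragraph{Contributions}
We first analyse Rashwan's algorithm unchanged (Section~\ref{sec:worst}).
For $n\ge3$ we replace \eqref{eq:old} by $(n-1)^{D+O(\log^2D)}$, and for $n\ge4$ we show that the true base exceeds $n-4$.
We then treat the algorithm whose splitting threshold is $\theta\delta$ with $\theta<1$ (Section~\ref{sec:smooth}).
An elementary argument gives $O(\delta^{-(n-1)})$ iterations.
Our main result is that a random affine perturbation of size $\sigma$ reduces this to $O((\sigma\delta)^{-(n-1)/2})$ in expectation, with no assumption on the objective beyond monotonicity.
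A lower bound for all black-box algorithms matches these bounds up to a constant in the base (Section~\ref{ssec:optimal}).

\section{Preliminaries}
This section sets out the problem and its relaxation, following the conventions of \cite{rashwan}.
Throughout, $n\ge2$.

\paragraph{Notation}
Inequalities between vectors hold in every component, and boxes such as $[x,y]$ and $(x,\infty)$ are defined accordingly.
A \emph{chain} is a set of pairwise comparable points, and an \emph{antichain} is a set of pairwise incomparable points.
We write $P(x):=(-\infty,x]$, $P(V):=\bigcup_{x\in V}P(x)$ and $[n]:=\{1,\dots,n\}$.
The all-ones vector is $\one$ and the coordinate vectors are $e_i$.
The mean of the components of $x$ is $\bar x$, and $\Pi x:=x-\bar x\one$ is the orthogonal projection along $\one$.
Finally, $\varrho_i(s,z)$ denotes $s$ with its $i$-th component replaced by $z_i$.

\paragraph{Monotonic optimisation problems}
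A function $f:\R^n\to\R$ is \emph{increasing} if $x\le y$ implies $f(x)\le f(y)$.
A set is \emph{normal} if it is closed downwards in the componentwise order, and \emph{co-normal} if it is closed upwards.
We study
$$\max\{f(x):x\in\cF\},\qquad \cF:=\cG\cap\cH\cap[a,b],$$
where $f$ is increasing, $\cG\ni a$ is closed and normal, and $\cH\ni b$ is closed and co-normal.
For $\delta>0$, let
$$\cG_\delta:=\{x:x+\delta\one\in\cG\},\qquad \cF_\delta:=\cG_\delta\cap\cH\cap[a,b].$$
Given $\epsilon>0$, a \emph{$\delta$-relaxed $\epsilon$-optimal solution} is a point $x^\star\in\cF$ with $f(x^\star)+\epsilon>f(x)$ for all $x\in\cF_\delta$.
An output is \emph{correct} if it is such a point, or if it is NULL and $\cF_\delta=\emptyset$.

\paragraph{Signed distance}
Projections along the diagonal are described by the function
$$\mu(x):=\inf\{\lambda\in\R:x-\lambda\one\in\cG\}.$$
\begin{proposition}\label{prop:mu}
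Suppose $\cG\ne\R^n$.
Then $\mu$ is finite, increasing and $1$-Lipschitz for $\|\cdot\|_\infty$, with $\mu(x+\lambda\one)=\mu(x)+\lambda$ and $\cG=\{\mu\le0\}$.
If $\mu(z)=-\delta$, then $z\in\cG_\delta$ and $(z,\infty)\cap\cG_\delta=\emptyset$.
\end{proposition}
\begin{proof}
Since $\cG$ is closed, normal, non-empty and proper, the admissible $\lambda$ form a closed half-line which is bounded below and shrinks as $x$ increases.
This gives finiteness, monotonicity and both identities.
The Lipschitz bound follows from $x\le y+\|x-y\|_\infty\one$.
For the last claim, $\cG_\delta=\{\mu\le-\delta\}$, and any $w>z$ satisfies $w\ge z+\eta\one$ for some $\eta>0$.
\end{proof}

\section{The relaxed Polyblock Outer-Approximation algorithm}
Algorithm~\ref{alg:poa} states relaxed POA with a threshold parameter $\theta\in[0,1]$.
For $\theta=1$ it is \cite[Algorithm 2]{rashwan}, and for $\theta=0$ it is the full-refinement variant discussed there.
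The redundancy test in \cite{rashwan} consults only the vertices in $[z,\infty)$, which is equivalent to ours because $\varrho_i(s,z)\ge z$.

We break ties lexicographically.
Write $x\preceq y$ if $(f(x),x_1,\dots,x_n)$ is lexicographically at most $(f(y),y_1,\dots,y_n)$.
This is a total order, and $x\le y$ implies $x\preceq y$.
Of our bounds, only the smoothed one depends on how ties are broken.

\begin{algorithm}[h]
\caption{The $\delta$-relaxed POA algorithm with threshold $\theta$}\label{alg:poa}
\small\begin{algorithmic}[0]
\State $V\gets\{b\}$, \ $\hat z\gets$ NULL, \ $\hat f\gets-\infty$
\While{$V\ne\emptyset$}
  \State $\hat x\gets$ the $\preceq$-greatest element of $V$
  \State $\lambda\gets\max(\mu(\hat x)+\delta,\,0)$, \ $z\gets\hat x-\lambda\one$, \ $c\gets\min(z+\delta\one,\,b)$
  \If{$f(c)>\hat f$ and $c\in\cH\cap[a,b]$}
     \State $\hat z\gets c$, \ $\hat f\gets f(c)$
  \EndIf
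  \State $I\gets V\cap(z+\theta\delta\one,\infty)$ \Comment{Vertices to be refined}
  \State $W\gets\{\varrho_i(s,z):s\in I,\ i\in[n],\ \varrho_i(s,z)\notin P(V\setminus\{s\})\}$
  \State $V\gets\{s\in(V\setminus I)\cup W:\ s\in\cH\cap[a,b],\ f(s)\ge\hat f+\epsilon\}$
\EndWhile
\State\Return $\hat z$
\end{algorithmic}
\end{algorithm}

Let $V^t$ and $\hat f^t$ be the values at the start of iteration $t$, and let $\hat x^t$, $\lambda_t$ and $z^t$ be those computed during it.
We call $t$ a \emph{cutting iteration} if $\hat x^t\notin\cG$.
Parts (i) and (ii) below are essentially in \cite{rashwan}; we include proofs covering all $\theta$.

\begin{lemma}\label{lem:basic}
Every run of Algorithm~\ref{alg:poa} has the following properties.
\begin{enumerate}[label=(\roman*)]
\item A non-cutting iteration is the last. At a cutting iteration, $\lambda_t>\delta$, $\mu(z^t)=-\delta$, and $\hat x^t$ is refined.
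\item Each $V^t$ is an antichain, and $P(V^t)$ contains every $x\in\cF_\delta$ with $f(x)\ge\hat f^t+\epsilon$. Consequently any output is correct, and $x\preceq\hat x^t$ for all $x\in\cF_\delta$.
\item If $t<\tau$ are cutting iterations, there are $i,j\in[n]$ with
$$z^\tau_i-z^t_i\le\theta\delta-\lambda_\tau,\qquad z^\tau_j-z^t_j\ge0.$$
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\hat x^t\in\cG$, then $\lambda_t\le\delta$ and $\hat x^t\le c\le z^t+\delta\one\in\cG$.
Hence $c\in\cF$ and $\hat f^{t+1}\ge f(\hat x^t)$, so all vertices are pruned.
Otherwise $\mu(\hat x^t)>0$, which gives the remaining claims.

(ii) We use induction on $t$.
A surviving child of $s$ lies below no other vertex of $V^t$, and therefore below no child of another vertex.
Siblings are incomparable, and an unrefined vertex below a child of $s$ would lie below $s$.
Thus $V^{t+1}$ is an antichain.

Let $x\in\cF_\delta$ satisfy $f(x)\ge\hat f^{t+1}+\epsilon$.
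Then $x\in P(V^t)$, so $f(\hat x^t)>\hat f^{t+1}$ and $t$ is a cutting iteration.
Proposition~\ref{prop:mu} gives an index $i$ with $x_i\le z^t_i$.
Among the vertices $s\ge x$ of $V^t$, choose one maximising $\sum_{j\ne i}s_j$.
If $s$ is refined, then $\varrho_i(s,z^t)\ge x$.
Any other vertex above this child would, by maximality, agree with $s$ outside coordinate $i$, which is impossible in an antichain.
So $x$ lies below a point of $(V^t\setminus I)\cup W$, and that point survives pruning because it lies in $[x,b]$.

Correctness follows on taking $V^t=\emptyset$.
Finally, a point $x\in\cF_\delta$ either lies below a vertex or satisfies $f(x)<\hat f^t+\epsilon\le f(\hat x^t)$.
In both cases $x\preceq\hat x^t$.

(iii) After iteration $t$, no vertex lies in $(z^t+\theta\delta\one,\infty)$.
Applying this to $\hat x^\tau=z^\tau+\lambda_\tau\one$ gives $i$.
Proposition~\ref{prop:mu} shows that $z^t\notin(z^\tau,\infty)$, which gives $j$.
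\end{proof}

\section{Worst-case complexity}\label{sec:worst}
In this section $\theta=1$, and we rescale so that $\delta=1$.
We lower the base in \eqref{eq:old}, and then construct instances showing that little further reduction is possible.

\subsection{Reducing the base}
The vertices generated in a run form a tree with root $b$, in which a refined vertex $s$ is joined to each surviving child $\varrho_i(s,z)$ by an edge labelled $i$.
Each edge reduces $\|s-a\|_1$ by more than $1$, so depths range over $0,\dots,D-1$.
This is the argument behind \eqref{eq:old}.
We add two observations.
Far from $\cG$, one of the $n$ children takes a long step.
Near $\cG$, a path which stays outside $\cG$ must use some label rarely.

\begin{lemma}\label{lem:upper}
Let $n\ge3$, $D\ge2$ and $K:=\lceil\log_{n-1}D\rceil$.
At most $\sqrt e\,nD^K(n-1)^D$ nodes of the tree lie outside $\cG$.
\end{lemma}
\begin{proof}
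Put $\beta:=n-1+(n-1)^{-K}$ and give each node the weight $\Phi(s):=\beta^{\|s-a\|_1}\ge1$.
Call $s$ \emph{far} if $\mu(s)>K$, and \emph{near} otherwise.
Ancestors of far nodes are far.
If a far node $s$ is refined using $z$, then $s>z+\one\in\cG$, so
$$\max\nolimits_i(s_i-z_i)=1+\|s-(z+\one)\|_\infty\ge1+\mu(s)>1+K.$$
Its children therefore have total weight at most
\begin{equation}\label{eq:kraft}
\big((n-1)\beta^{-1}+\beta^{-K-1}\big)\Phi(s)\le\Phi(s).
\end{equation}

Fix a depth $k<D$.
Let $A$ consist of the far nodes at depth $k$, together with the near nodes at depth at most $k$ whose proper ancestors are all far.
Repeated use of \eqref{eq:kraft} gives $\sum_{s\in A}\Phi(s)\le\Phi(b)\le\beta^D$.
Every node at depth $k$ belongs to $A$ or descends from a near node of $A$.

Let $s\in A$ be near and at depth $k-j$.
Its descendants at depth $k$ are determined by sequences of $j$ labels, and exist only if $j\le\|s-a\|_1$.
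If every label occurs at least $K$ times, the descendant lies below $s-K\one\in\cG$.
The number of these descendants outside $\cG$ is thus at most
$$n\sum_{l<K}\binom jl(n-1)^{j-l}\le n(j+1)^{K-1}(n-1)^j\le nD^{K-1}\Phi(s).$$
Summing over $A$ and over the $D$ depths gives at most $nD^K\beta^D$ nodes.
Since $(n-1)^K\ge D$, we have $\beta^D\le(n-1)^De^{1/(n-1)}$.
\end{proof}

\subsection{A family of hard instances}
Let $n\ge4$, $d:=n-1$ and $L:=\lfloor(D-2)/d\rfloor$, with $D$ large.
We take
$$b:=0,\qquad a:=-(L,\dots,L,\,D-1-dL),\qquad\cH:=\{x:x_n\ge0\},$$
so that $\|b-a\|_1=D-1$.
The vertices will lie in the hyperplane $x_n=0$, so close to $\cG$ that only one is refined per iteration.
We choose their order and their distances from $\cG$ so that the redundancy test rarely removes a child.

Fix an integer $1\le k\le d(L-2)$, put $B:=d^k+1$, and fix $k+2$ \emph{priority orders} on $[d]$, numbered $0,\dots,k+1$.
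For points of the hyperplane, write $x>_ly$ if $x_i>y_i$ at the first index $i$, in the $l$-th priority order, at which they differ.

We index points by words over the alphabet $[d]$, starting from $x(\emptyset):=0$.
Suppose $x(w)$ is defined for the words of length $l\le k$.
List these words in decreasing order of $x(w)$ under $>_{l+1}$, and let $R(w)\in[d^l]$ be the position of $w$.
Ties may be broken arbitrarily, although Lemma~\ref{lem:digits} shows that there are none.
Define
$$\mu_w:=R(w)B^{-l-1},\qquad c(w):=x(w)-\mu_w\one,\qquad x(wi):=x(w)-(1+\mu_w)e_i\quad(i\in[d]).$$
Note that $B^{-l-1}\le\mu_w<B^{-l}$.

These points are best read in base $B$.
The integer part of $-x_i(w)$ is the number $|w|_i$ of occurrences of $i$ in $w$.
Its $j$-th fractional digit is $R(w_1\cdots w_{j-1})$ if $w_j=i$, and zero otherwise.
The expansion of $-c_i(w)$ has one further digit, in position $|w|+1$.

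\begin{lemma}\label{lem:digits}
Let $u\ne w$ be words with $|w|\le k$ and $|w|\le|u|\le k+1$.
\begin{enumerate}[label=(\roman*)]
\item There is an $i\in[d]$ with $x_i(u)<c_i(w)$.
\item If $|u|=|w|$ and the letter $i$ occurs in $w$ after the longest common prefix of $u$ and $w$, then $x_i(u)\ne x_i(w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $|u|_i>|w|_i$ for some $i$, compare integer parts.
Otherwise all letter counts agree.
Let $j$ be the first position at which the words differ, and take $i=u_j$.
The expansions of $-x_i(u)$ and $-c_i(w)$ first differ at digit $j$, which is positive for $u$ and zero for $w$.

(ii) Let $w_j=i$ with $j$ beyond the common prefix.
If $u_j\ne i$, exactly one of the two $j$-th digits is zero.
If $u_j=i$, the prefixes of length $j-1$ are distinct, and so have different values of $R$.
\end{proof}

For a word $w$ of length $l<k$ and a letter $i$, we say that $wi$ is \emph{blocked} if some word $u$ of length $l$ satisfies
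\begin{equation}\label{eq:block}
x(w)>_lx(u)\qquad\text{and}\qquad x(u)\ge x(wi).
\end{equation}

\begin{lemma}\label{lem:run}
There are a continuous increasing $f$ and a closed normal $\cG$, with $\cF_\delta\ne\emptyset$, for which the following holds for every $\epsilon>0$.
If a word $w$ of length $k$ has no blocked prefix, including itself, and uses each letter at most $L-1$ times, then $x(w)=\hat x^t$ for some iteration $t$.
\end{lemma}
\begin{proof}
Let $\cG$ be the complement of $\bigcup_{|w|\le k}(c(w),\infty)$.
No two of these words satisfy $c(u)<c(w)$.
For $|u|\le|w|$ this follows from Lemma~\ref{lem:digits}(i), and for $|u|>|w|$ from $c_n(u)=-\mu_u>-\mu_w=c_n(w)$.
Hence $c(w)\in\cG$ and $\mu(x(w))=\mu_w$.
Each such $w$ has a letter with $|w|_i\le L-2$, for which $c_i(w)>1-L$.
It follows that $(-L,\dots,-L,0)\in\cF_\delta$, and in particular $a\in\cG$.

List the words of length at most $k$ as $w^1,\dots,w^M$, by increasing length, placing those of length $l$ in decreasing order under $>_l$.
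With $\phi(r):=\min(1,\max(0,r))$, define
$$f(x):=\max_{j\in[M]}\ (M+1-j)\,\phi\Big(\min_{i\in[n]}\frac{x_i-c_i(w^j)}{\mu_{w^j}}\Big).$$
By Lemma~\ref{lem:digits}(i), $f(x(w^j))=M+1-j$, and $f(x(u))=0$ when $|u|=k+1$.

Suppose that $\hat f=-\infty$ and that $V$ consists of points $x(u)$ with $|u|\in\{l,l+1\}$, where the least length present is $l\le k$.
This holds initially.
The algorithm selects $x(w)$ for the earliest listed word $w$ present, and computes $z=c(w)-\one$.
The candidate $c(w)$ is outside $\cH$, so $\hat f$ is unchanged.
By Lemma~\ref{lem:digits}(i), only $x(w)$ is refined.
Its $n$-th child is outside $\cH$ and its other children are the points $x(wi)$.
The supposition therefore persists until no word of length at most $k$ remains, and every such word entering $V$ is eventually selected.

For $l<k$, the child $x(wi)$ is discarded only if it leaves $[a,b]$ or lies below another vertex $x(u)$.
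The former is impossible when no letter is used more than $L-1$ times.
In the latter case $u\ne wi$, as $V$ is an antichain, so Lemma~\ref{lem:digits}(i) excludes $|u|=l+1$.
Thus $u$ has length $l$ and is listed after $w$, which means that $wi$ is blocked.
The lemma follows by induction on prefixes.
\end{proof}

\subsection{Counting the surviving vertices}
The $l$-th priority order was used twice: to process the words of length $l$, and to set the distances $\mu_w$ one level earlier.
This coupling makes blocking rare.

\begin{lemma}\label{lem:block}
Let $w$ have length $l\ge1$ and last letter $\zeta$, and suppose that $wi$ is blocked for some $i\ne\zeta$.
Then $w$ has a suffix $w'$ such that
\begin{enumerate}[label=(\roman*)]
\item $i$ occurs in $w'$, and precedes every other letter of $w'$ in the $l$-th priority order;
\item $\zeta$ occurs in $w'$ at least twice.
\end{enumerate}
\end{lemma}
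\begin{proof}
Take $u$ as in \eqref{eq:block}, and write $u=pu'$ and $w=pw'$, where $p$ is the longest common prefix.

(i) We have $x_j(u)\ge x_j(w)$ for all $j\ne i$.
Since $x(w)>_lx(u)$, the first index at which these points differ must be $i$, and $x_i(u)<x_i(w)$.
By Lemma~\ref{lem:digits}(ii), $i$ precedes every other letter of $w'$.
If $i$ were absent from $w'$, it would have to occur in $u'$, giving
$$x_i(u)\le x_i(p)-1-B^{-l}<x_i(p)-1-\mu_w=x_i(wi),$$
contrary to \eqref{eq:block}.

(ii) Comparing integer parts gives $|u|_j\le|wi|_j$ for all $j$.
The lengths differ by one, so equality fails for exactly one letter.
Let $\alpha$ be the first letter of $u'$.
The fractional parts of $-x_\alpha(u)$ and $-x_\alpha(wi)$ first differ at digit $|p|+1$, where the former is larger.
Hence $\alpha$ is the exceptional letter, and it occurs at least twice in $w'i$.

Suppose $\zeta$ occurs only once in $w'$, and therefore once in $w'i$.
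Then $\zeta\ne\alpha$, so $\zeta$ occurs exactly once in $u'$.
The inequality $x_\zeta(u)\ge x_\zeta(w)$ forces this occurrence into position $l$.
Writing $u=u^-\zeta$ and $w=w^-\zeta$, it also gives $R(u^-)\le R(w^-)$.
However, $x(u^-)$ and $x(w^-)$ agree in coordinate $\zeta$, and coincide with $x(u)$ and $x(w)$ in all other coordinates.
They therefore first differ at $i$, so $x(w^-)>_lx(u^-)$.
By the definition of $R$, this gives $R(w^-)<R(u^-)$, a contradiction.
\end{proof}

We can now locate the worst case.
Let $T_n(D)$ be the largest number of iterations taken with $\theta=1$, over all instances with parameters $n$ and $D$.

\begin{theorem}\label{thm:worst}
For all $n\ge3$ and $D\ge1$,
$$T_n(D)\le2n\,D^{\lceil\log_{n-1}D\rceil}\,(n-1)^D.$$
For each fixed $n\ge4$, we have $T_n(D)\ge\gamma_n^{\,D-o(D)}$ as $D\to\infty$, where
$$\gamma_n:=(n-2)\prod_{j=2}^{n-1}\Big(1-\frac1j\Big)^{(2j-3)/(n-2)^2}>\max(1,\,n-4).$$
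\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}(i), all iterations except possibly the last refine distinct nodes outside $\cG$.
The upper bound thus follows from Lemma~\ref{lem:upper} when $D\ge2$.
When $D=1$ the tree has a single node.

For the lower bound we use move-to-front coding \cite{bstw}.
A \emph{code} $(m_1,\dots,m_k)\in\{2,\dots,d\}^k$ defines a word as follows.
Start with the list $(1,\dots,d)$, and at step $l$ output the letter in position $m_l$ and move it to the front.
Distinct codes give distinct words, and consecutive letters always differ.
Put $M_l:=\max(m_l,m_{l+1})$.

No word of length one is blocked.
Suppose the prefix of length $l+1\ge2$ is blocked, and let the suffix $w'$ from Lemma~\ref{lem:block} contain $q$ distinct letters.
These letters fill the first $q$ positions of the list after step $l$, so part (i) gives $m_{l+1}\le q$.
By part (ii), they also fill the first $q$ positions after step $l-1$, so $m_l\le q$.
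The letter output at step $l+1$ therefore comes first, in the $l$-th priority order, among the first $M_l$ letters of the list after step $l$.

Choose the priority orders independently and uniformly at random.
For a fixed code, the events just described are independent and have probabilities $1/M_l$.
Its word thus has no blocked prefix with probability at least
\begin{equation}\label{eq:survive}
\prod_{l=1}^{k-1}(1-1/M_l).
\end{equation}

Now fix a small $\eta>0$, set $k:=\lfloor(1-\eta)dL\rfloor$, and consider a uniformly random code as $D\to\infty$.
We have $\Pr(M_l=j)=(2j-3)/(d-1)^2$ for $2\le j\le d$.
By the law of large numbers, applied separately to even and odd $l$, the $k$-th root of \eqref{eq:survive} tends to $\gamma_n/(d-1)$ in probability.
The word itself is a simple random walk on the complete graph on $[d]$, so each letter frequency tends to $1/d$ in probability.
For large $D$, at least half of the $(d-1)^k$ codes therefore use each letter at most $L-1$ times and make \eqref{eq:survive} at least $((1-\eta)\gamma_n/(d-1))^k$.

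By linearity of expectation and Lemma~\ref{lem:run}, some choice of priority orders yields at least $\frac12((1-\eta)\gamma_n)^k$ iterations.
Since $k/D\to1-\eta$ and $\eta$ is arbitrary, the lower bound follows.
Finally, $(2j-3)\ln\frac j{j-1}<2$ gives $\gamma_n>(n-2)e^{-2/(n-2)}>n-4$, and $\gamma_4=(64/27)^{1/4}>1$.
\end{proof}

The first values are $\gamma_4\approx1.24$, $\gamma_5\approx2.07$ and $\gamma_6\approx2.94$.
The hard instances are feasible and have continuous objectives.
They do rely on exact projections and on extremely small distances $\mu_w$, so they limit what can be proved about the algorithm rather than predict its floating-point behaviour.

\section{Smoothed complexity}\label{sec:smooth}
We now take $\theta<1$.
After a translation and a uniform rescaling, we assume that $a=0$ and $b\le\one$, and we consider $0<\delta\le1$.
We describe the perturbation, bound the number of grid points at which the algorithm can do any work, and then show that the resulting iteration bound is optimal.

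\subsection{The perturbed problem}
Write $\cG=\{x:g(x)\le0\}$, where $g:\R^n\to\R$ is any increasing function which is $1$-Lipschitz for $\|\cdot\|_\infty$.
This places no restriction on $\cG$: by Proposition~\ref{prop:mu} we may take its signed distance, or a negative constant if $\cG=\R^n$.
For $0\le\sigma\le1$, draw $\omega=(\xi_0,\xi)$ uniformly from
$$\Omega:=[0,\sigma]\times[0,\sigma/n]^n,$$
and replace $\cG$ by
$$\cG^\omega:=\{x:g_\omega(x)\le0\},\qquad g_\omega(x):=g(x)+\langle\xi,x\rangle-\xi_0.$$
The function $g_\omega$ is increasing and $2$-Lipschitz, and differs from $g$ by at most $\sigma$ on the unit cube.
The set $\cG^\omega$ is closed, normal and contains $a$.
When $g$ is the signed distance, the perturbation affects only points of the cube within $\sigma$ of the boundary of $\cG$.

The data $f$, $g$, $\cH$ and $b$ are arbitrary and may depend on $\delta$ and $\sigma$, but are fixed before $\omega$ is drawn.
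The algorithm is run on the perturbed problem and is not told $\omega$.
As an increasing function need not be Borel, we bound expectations by exhibiting a measurable majorant.

\subsection{Critical grid points}
Every cutting iteration has $\delta<\lambda_t\le1+\delta$.
As in \cite{perevozchikov,bcg}, we treat dyadic scales separately.
Fix $r=2^j\delta<2$ with $j\ge0$ an integer, and say that $t$ has \emph{scale $r$} if $r<\lambda_t\le2r$.
Define
$$h:=\tfrac12(1-\theta)r,\qquad X:=(b+h\Z^n)\cap[a,b]\cap\cH,\qquad\psi_\omega(x):=g_\omega(x+\delta\one).$$
The finite set $X$ and the order $\preceq$ do not depend on $\omega$, and the eroded constraint set is $\{\psi_\omega\le0\}$.
We call $p\in X$ \emph{critical} for $\omega$ if
\begin{equation}\label{eq:critical}
\psi_\omega(p)\le5r,\qquad\text{and}\qquad\psi_\omega(q)>0\ \text{ for all }q\in X\text{ with }q\succeq p.
\end{equation}
A critical point nearly satisfies the eroded constraint, and ranks above every point of $X$ that satisfies it.
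Such points correspond to the nearly feasible ``losers'' of \cite{bv}.

\begin{lemma}\label{lem:critical}
The number of iterations of scale $r$ is at most the number of distinct values of $\Pi p$ over critical points $p$.
\end{lemma}
\begin{proof}
For an iteration $t$ of scale $r$, round $\hat x^t$ up to the least point $p^t\ge\hat x^t$ of $b+h\Z^n$.
Then $p^t\in X$.
Since $\psi_\omega(z^t)\le0$ and $\|p^t-z^t\|_\infty\le2r+h\le5r/2$, we have $\psi_\omega(p^t)\le5r$.
If some $q\in X$ satisfied $q\succeq p^t$ and $\psi_\omega(q)\le0$, Lemma~\ref{lem:basic}(ii) would give $q\preceq\hat x^t\preceq p^t\preceq q$.
Then $\hat x^t=q\in\cG^\omega$, which is false at a cutting iteration.
Thus $p^t$ is critical.

Let $t<\tau$ both have scale $r$.
As $\theta\delta-\lambda_\tau<-2h$, Lemma~\ref{lem:basic}(iii) shows that two components of $z^\tau-z^t$ differ by more than $2h$.
The same is true of $\hat x^\tau-\hat x^t$, which differs from this vector by a multiple of $\one$.
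Rounding changes each component of $\hat x^\tau-\hat x^t$ by less than $h$, so $\Pi p^\tau\ne\Pi p^t$.
\end{proof}

The next estimate keeps our constants exponential in the dimension.

\begin{lemma}\label{lem:lattice}
For $\rho\ge1$, at most $(13\rho)^{n-1}$ points of $\Pi\Z^n$ have Euclidean norm at most $\rho\sqrt n$.
\end{lemma}
\begin{proof}
Let $d=n-1$.
The lattice has basis $\Pi e_1,\dots,\Pi e_d$, with Gram determinant $1/n$, and its centred fundamental cell lies within distance $\sqrt n/2$ of the origin.
The unit ball of $\R^d$ has volume at most $(2\pi e/d)^{d/2}$.
Comparing volumes, and using $n\le2^d$ and $n\le2d$, the count is at most
$$\sqrt n\,(2\pi en/d)^{d/2}(\rho+\tfrac12)^d\le(8\pi e)^{d/2}(3\rho/2)^d\le(13\rho)^d.$$
\end{proof}

For $y\in\Pi X$, let $\Omega_y$ be the set of $\omega\in\Omega$ for which some critical point $p$ has $\Pi p=y$.
This set is described by finitely many linear inequalities, and so is measurable.
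The sets $\Omega_y$ may overlap heavily, and the relevant level set of $f$ changes with $\omega$ in an uncontrolled way.
We handle both difficulties by translating each $\Omega_y$ so that only sets with nearby indices can meet.
The translation is in the spirit of Minty's parametrisation \cite{minty} and the method of sliding paraboloids \cite{savin}.
It uses nothing about $f$ except that $\preceq$ is a total order.

\begin{lemma}\label{lem:shift}
If $\sigma>0$, then
$$\sum_{y\in\Pi X}\Pr(\omega\in\Omega_y)\le2^{n+1}\Big(\frac{117}{(1-\theta)\sqrt{\sigma r}}\Big)^{n-1}.$$
\end{lemma}
\begin{proof}
Put $\kappa:=\sigma/(4n)$ and $v_y:=-\kappa\,(\|y\|_2^2,\,2y)\in\R^{n+1}$.
Extend the formula for $\psi_\omega$ to all $\omega\in\R^{n+1}$.
Since $y$ is orthogonal to $\one$,
\begin{equation}\label{eq:paraboloid}
\psi_{\omega+v_y}(x)+\kappa\|\Pi x\|_2^2=\psi_\omega(x)+\kappa\|\Pi x-y\|_2^2 .
\end{equation}

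Suppose that $\omega+v_y=\omega'+v_{y'}$ with $\omega\in\Omega_y$ and $\omega'\in\Omega_{y'}$.
Let $p$ and $p'$ be corresponding critical points.
By symmetry we may assume $p\preceq p'$.
Evaluating \eqref{eq:paraboloid} at $x=p'$ for both pairs gives
$$\psi_\omega(p')+\kappa\|y'-y\|_2^2=\psi_{\omega'}(p').$$
By \eqref{eq:critical}, $\psi_\omega(p')>0$ and $\psi_{\omega'}(p')\le5r$.
Hence
$$\|y'-y\|_2\le\sqrt{20nr/\sigma}\le\rho h\sqrt n,\qquad\text{where }\rho:=\frac9{(1-\theta)\sqrt{\sigma r}}\ge1.$$
As $y'-y\in h\Pi\Z^n$, Lemma~\ref{lem:lattice} shows that no point belongs to more than $(13\rho)^{n-1}$ of the translates $\Omega_y+v_y$.

Since $\|y\|_\infty\le1$, all these translates lie in
$$[-\sigma/4,\,\sigma]\times[-\sigma/(2n),\,3\sigma/(2n)]^n,$$
whose volume is at most $2^{n+1}\vol\Omega$.
Therefore $\sum_y\vol\Omega_y\le(13\rho)^{n-1}\,2^{n+1}\vol\Omega$.
\end{proof}

\subsection{Convergence and complexity}
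Summing over scales yields our main result.

\begin{theorem}\label{thm:smooth}
Let $0\le\theta<1$.
Algorithm~\ref{alg:poa} terminates with a $\delta$-relaxed $\epsilon$-optimal solution of the problem it is given, or a proof that $\cF_\delta=\emptyset$.
Its number of iterations $T$ satisfies the following bounds.
\begin{enumerate}[label=(\roman*)]
\item On every instance,
$$T\le1+n\Big(2+\frac1{(1-\theta)\delta}\Big)^{n-1}.$$
\item There is an absolute constant $C_0$ such that, for every instance and every $0<\sigma\le1$, the run on the perturbed problem satisfies
$$\mathbb E\,T\le\Big(\frac{C_0}{(1-\theta)\sqrt{\sigma\delta}}\Big)^{n-1}.$$
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, it is enough to count cutting iterations and add one.

(i) Let $\eta:=(1-\theta)\delta$, and partition $\R^n$ into the cells $b+\eta(v+(-1,0]^n)$ with $v\in\Z^n$.
Two cells lie on the same \emph{diagonal} if their indices differ by a multiple of $\one$.
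For cutting iterations $t<\tau$, Lemma~\ref{lem:basic}(iii) gives $z_i^\tau<z_i^t-\eta$ and $z_j^\tau\ge z_j^t$.
The cells of the points $z^t$ therefore lie on distinct diagonals.
Adding a suitable integer multiple of $\eta\one$ moves $z^t$ into $(\hat x^t-\eta\one,\hat x^t]\subset(a-\eta\one,b]$.
This box is covered by a cubical array with $m:=\lceil1/\eta\rceil+1$ cells per side, which meets $m^n-(m-1)^n\le nm^{n-1}$ diagonals.

(ii) Lemmas~\ref{lem:critical} and~\ref{lem:shift}, summed over $r=2^j\delta$, give
$$\mathbb E\,T\le1+2^{n+1}\Big(\frac{117}{(1-\theta)\sqrt{\sigma\delta}}\Big)^{n-1}\sum_{j\ge0}2^{-j(n-1)/2}.$$
The series is less than $4$, and $2^{n+3}\le32^{n-1}$.
\end{proof}

Part (i) shows that the exponential growth in Theorem~\ref{thm:worst} occurs only at the endpoint $\theta=1$.
Any $0<\theta<1$ retains the purpose of partial refinement, since each edge of the vertex tree still reduces a coordinate by more than $\theta\delta$.
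For $\theta=0$, the order $\delta^{-n}$ obtained in \cite{rashwan} becomes $\delta^{-(n-1)}$ in the worst case, and $\delta^{-(n-1)/2}$ under a perturbation of any fixed size.
We have not optimised $C_0$.

\subsection{Optimality among black-box algorithms}\label{ssec:optimal}
Consider any deterministic algorithm which knows $f$, $\cH$, $a$ and $b$, and learns about the normal set only through \emph{probes}.
A probe specifies a chain and reveals which of its points belong to the set.
A membership query is one probe, as is an exact projection along an increasing segment.
In particular, Algorithm~\ref{alg:poa} uses one probe per iteration.
The following bound uses the standard device of hiding a better solution where the algorithm has not looked, as in \cite{bcg}.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property.
Let $n\ge2$, $\epsilon>0$, $0<\delta\le1/20$ and $0\le\sigma\le1/20$.
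There is an instance on $[0,1]^n$ such that, for every $\omega\in\Omega$, any algorithm which is correct on all instances makes at least
$$\Big(\frac{c_0}{\sqrt{\delta(\delta+\sigma)}}\Big)^{n-1}$$
probes on the perturbed problem.
\end{theorem}
\begin{proof}
Take $\cH:=\R^n$ and $f(x):=2\epsilon\bar x/\delta$.
On the unit cube let
$$g(x):=\tfrac12\big(\bar x-\tfrac12\big)+\tfrac{4\sigma}n\|\Pi x\|_2^2,$$
and extend $g$ by clamping each coordinate to $[0,1]$.
On the cube, every partial derivative lies in $[1/(10n),\,1/n]$.
Thus $g$ is increasing and $1$-Lipschitz, and $g(0)<0$.

Put $S:=\sum_{i=1}^n\xi_i\le\sigma$.
Completing the square gives, on the cube,
\begin{equation}\label{eq:square}
g_\omega(x)=(\tfrac12+S)(\bar x-\bar w)+\tfrac{4\sigma}n\|\Pi(x-w)\|_2^2,
\end{equation}
where $w$ is determined by
$$\Pi w=-\tfrac n{8\sigma}\Pi\xi,\qquad(\tfrac12+S)(\bar w-\tfrac12)=\xi_0-\tfrac S2+\tfrac{4\sigma}n\|\Pi w\|_2^2.$$
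For $\sigma=0$ we take $w=\frac12\one$.
We have $\|\Pi w\|_\infty\le1/8$ and $|\bar w-\frac12|\le17\sigma/8<1/8$, so $w\in[\frac14,\frac34]^n$.
By \eqref{eq:square}, every feasible $x$ has $f(x)\le f(w)$.

Let $m:=\lfloor1/(384\sqrt{\delta(\delta+\sigma)})\rfloor$.
For $v\in\{0,\dots,m\}^{n-1}\times\{0\}$, define
$$p_v:=w+2\delta\one+48\delta\,\Pi v.$$
As $\|48\delta\,\Pi v\|_\infty\le\frac18\sqrt{\delta/(\delta+\sigma)}$, both $p_v$ and $p_v-\delta\one$ lie in the cube, and
$$g_\omega(p_v)\le1.1\,\delta+\delta/16<1.2\,\delta.$$

If $\cG^\omega$ is enlarged to $\cG^\omega\cup P(p_v)$, then $p_v-\delta\one$ belongs to $\cF_\delta$ and has objective value $f(w)+2\epsilon$.
The output produced for $\cG^\omega$ is incorrect for this enlarged instance.
Hence some probe made on $\cG^\omega$ contains a point of $P(p_v)\setminus\cG^\omega$, and we say that this probe \emph{serves} $v$.

Fix a probe serving at least one $v$, and choose one such point for each $v$ it serves.
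These points form a finite chain.
Let $q$ be the least of them, with any negative components raised to zero.
Then $q$ lies in the cube, $g_\omega(q)>0$, and $q\le p_v$ for each $v$ served.
The lower bound on the partial derivatives gives $\|p_v-q\|_1<12n\delta$.
Any two vectors $v,v'$ served by the probe therefore satisfy $\|\Pi(v-v')\|_1<n/2$.

Subtracting from each component of $v-v'$ an integer nearest to its mean produces an integer vector of $\ell_1$-norm at most $n$.
Given $v'$, this vector determines $v$, because $v_n=v'_n=0$.
There are at most $2^n\binom{2n}n\le8^n\le64^{n-1}$ such vectors.
At least $((m+1)/64)^{n-1}$ probes are thus required, which proves the claim with $c_0=1/(384\cdot64)$.
\end{proof}

For fixed $\theta<1$, Theorem~\ref{thm:lower} matches Theorem~\ref{thm:smooth}(i) when $\sigma\le\delta$, and Theorem~\ref{thm:smooth}(ii) when $\sigma\ge\delta$.
In the range of Theorem~\ref{thm:lower}, the optimal smoothed number of probes is therefore
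$$\Big(\frac{\Theta(1)}{\sqrt{\delta(\delta+\sigma)}}\Big)^{n-1},$$
with constants independent of $n$, $\delta$ and $\sigma$, and relaxed POA attains it.

\section{Conclusions}
We have sharpened the iteration bound for relaxed POA without adding continuity assumptions.
With the original refinement threshold, the base $n$ in \eqref{eq:old} can be lowered to $n-1$ for $n\ge3$, and this is within $3$ of the truth.
With any smaller threshold, the algorithm is optimal in the worst case up to a constant in the base.
It remains optimal under random affine perturbations of the constraint, which halve the exponent of $1/\delta$.

Some questions are not settled here.
Theorem~\ref{thm:worst} does not identify the exact base, and its lower bound does not cover $n=3$.
Our smoothed analysis requires $\theta<1$, and we do not know whether perturbation alone makes the algorithm polynomial at $\theta=1$.
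Finally, we have counted iterations and probes only.
A sharp smoothed bound on the number of stored vertices would be needed to give a similar account of running time and memory.

\end{document}
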